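# Estimating the Treatment Boundary for Binary Responses: Minimax Rates under Non-collapsibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao and Hastie estimate a linear conditional log odds ratio with error $O_P(c_n^2+n^{-1/2})$, where $c_n$ is the nuisance error. We determine how far this can be improved for the direction of the coefficient vector, which decides who should be treated. We assume a fixed number $d$ of covariates with density bounded above and below, and a non-degenerate effect that changes sign well inside the covariate domain.

First, we find the minimax rate given black-box nuisance estimates with $L_q$ errors, for every $q\ge2$. The lower bound holds whenever the estimates form an interior point of the model. In a randomized trial with outcome error $\varepsilon\ge n^{-1/2}$, the rate is $n^{-1/2}+(\varepsilon^2/n)^{1/3}$ for $q=\infty$ and $\min\{n^{-1/3},\,n^{-1/2}+\varepsilon^2/\log(2+n\varepsilon^4)\}$ for $q=2$.

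Second, we find the minimax exponent in a trial with known covariate density and $s$-Hölder baseline risk. It has two elbows, at $d=4s$ and $d=4s+5$. In both settings the minimax regret is the square of the rate.

*Keywords:* Heterogeneous treatment effect; Odds ratio; Maximum score; Minimax lower bound

## 1. Introduction

Gao and Hastie (2021) measure heterogeneous treatment effects by the difference in natural parameters (DINA). For a binary response this is the conditional log odds ratio, which they model as a linear function with coefficient $\beta$. Their Proposition 1 bounds the estimation error by $c_n^2+n^{-1/2}$.

The term $c_n^2$ combines two biases. Confounding contributes the product of the propensity error and the outcome error. Non-collapsibility contributes the square of the outcome error, even in a randomized trial. Near the *treatment boundary*, the hyperplane where the effect is zero, the two behave differently. Confounding can reverse the sign of the effect, whereas non-collapsibility only shrinks it.

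This suggests that the direction $\theta=\beta/\|\beta\|$, which determines the boundary, is easier to estimate than $\beta$. Under the assumptions of Section 2, we determine exactly how much easier.

1. **Black-box nuisance estimates.** We give matching upper and lower bounds in terms of $n$ and the two nuisance errors, the lower bound being for estimates interior to the model. When both errors equal $c_n$, the DINA rate cannot be improved, even for $\theta$. In a trial it can be improved polynomially under sup-norm errors. Under $L_2$ errors the gain is exactly logarithmic, until the rate reaches $n^{-1/3}$.

2. **Smooth baseline risk.** In a trial with known covariate density and $s$-Hölder baseline risk, the minimax rate for $\theta$ is $n^{-\gamma}$, where
$$
\gamma=\begin{cases}
\dfrac12, & d\le 4s,\\[2mm]
\dfrac{d+6s}{3d+8s}, & 4s<d\le 4s+5,\\[3mm]
\dfrac{d+sd+3s}{3d+2sd+4s}, & d>4s+5.
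\end{cases}\tag{1}
$$
Whenever $d>4s$, this is polynomially faster than the minimax rate for $\beta$.

Section 2 sets up the problem and reviews earlier work. Section 3 separates the two biases in a single $2\times2$ table. Sections 4 and 5 give the main results, and Section 6 lists their limitations. The appendix contains the proofs.

## 2. Background

### 2.1. Problem formulation

We observe $n$ independent copies of $(X,W,Y)$, with covariates $X\in\mathcal X=[-1,1]^d$, binary treatment $W$ and binary response $Y$. Put
$$e(x)=\mathbb P(W=1\mid X=x),\qquad p_w(x)=\mathbb P(Y=1\mid W=w,X=x).$$
We write $e_1=e$, $e_0=1-e$ and $\bar x=(1,x^\top)^\top$. Under the usual consistency and unconfoundedness assumptions, $p_w$ is the conditional mean of the potential outcome $Y(w)$. Fix $\kappa\in(0,1/4)$.

**Assumption 1 (Overlap).** The density $f$ of $X$ satisfies $\kappa\le 2^df\le1/\kappa$ on $\mathcal X$. The functions $e$ and $p_0$ take values in $[\kappa,1-\kappa]$.

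**Assumption 2 (Linear DINA with an interior boundary).** We have
$$\operatorname{logit}p_1(x)-\operatorname{logit}p_0(x)=\tau(x)=\bar x^\top\beta,$$
where $\beta=(\beta_0,\beta_{1:d})$ lies in
$$\mathcal B=\{\beta:\ 1/2\le\|\beta\|\le2,\ |\beta_0|\le\|\beta_{1:d}\|/2\}.$$

Thus the boundary passes within distance $1/2$ of the origin. Let $\Theta=\{\beta/\|\beta\|:\beta\in\mathcal B\}$ and $\bar\tau=2\sqrt{d+1}$, so that $|\tau|\le\bar\tau$. The regret of treating a set $\mathcal T$ is
$$\mathbb E\big[|p_1(X)-p_0(X)|\,\mathbf 1\{X\in\mathcal T\triangle\{\tau>0\}\}\big].$$

Fix $\alpha\in(0,1/4)$. For a class $\mathcal P$ of laws, define
$$\mathsf{Risk}_\theta=\inf\Big\{r:\ \text{some estimator has }\sup_{P\in\mathcal P}P(\|\hat\theta-\theta\|>r)\le\alpha\Big\}.$$
Define $\mathsf{Risk}_\beta$ in the same way. Define $\mathsf{Risk}_{\rm reg}$ using the regret of an arbitrary data-dependent set.

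Constants in $\lesssim$ and $\asymp$ may depend on $d,\kappa,\alpha$ and on the quantities $q,s,L,\beta^\circ$ introduced below. They do not depend on $n$ or on the nuisance errors. All results hold for $n$ larger than such a constant.

### 2.2. Literature

The attenuation of odds ratios by omitted covariates is classical (Gail et al., 1984; Neuhaus and Jewell, 1993). Doubly robust estimators for the partially linear logistic model use $\mathbb P(W=1\mid Y=0,X)$ as a nuisance function (Tchetgen Tchetgen et al., 2010; Tan, 2019; Liu et al., 2020). That function is unknown even in a trial. The orthogonal odds ratio learners of Ge and Díaz (2026) also retain a squared outcome error.

The black-box, or structure-agnostic, framework is due to Balakrishnan et al. (2023). The closest result to ours is by Jin and Syrgkanis (2025). They show that a product term plus a squared outcome error is optimal for a class of functionals that includes the average log odds difference. Gu (2026) and Hu and Simchi-Levi (2026) study a related framework for partially linear regression, in which a learner class is supplied instead of a fixed estimate.

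Under smoothness, the exponent $4s/(4s+d)$ is familiar from quadratic functionals (Bickel and Ritov, 1988; Robins et al., 2008, 2009). Kennedy et al. (2024) and Liu and Neykov (2026) give minimax rates for nonparametric differences in conditional means, and Bonvini et al. (2023) treat their level sets. Non-collapsibility does not arise on that scale. Our rates for the whole vector $\beta$ have these familiar forms, and we include them only as benchmarks.

Estimating a hyperplane from signs is the maximum score problem (Manski, 1975; Kim and Pollard, 1990). Zhang et al. (2012) use a doubly robust version for treatment rules. Smoothing improves the cube-root exponent to $r/(2r+1)$ under smoothness of order $r$ (Horowitz, 1992, 1993; Chen et al., 2025). We combine localization of this kind with an identity specific to the odds ratio. To our knowledge, the resulting rates for $\theta$ are new.

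## 3. Confounding and non-collapsibility

Define the risk difference $\Gamma=p_1-p_0$ and the discordance probability $D=p_0+p_1-2p_0p_1$. Let $g(u)=\tanh(u/2)/u$, which is smooth and positive.

**Claim 1.** Under Assumptions 1 and 2, $D\ge\kappa$ and
$$\Gamma=\tanh(\tau/2)\,D=\tau\,g(\tau)\,D.\tag{2}$$

The product $p_0p_1$ is the only term in (2) that is nonlinear in the outcome regressions. Its multiplier vanishes on the boundary. Our estimators use this fact.

The next claim drives the black-box lower bound. Let $P(e,p,\tau)$ be the law of $(W,Y)$ with propensity $e$, control risk $p$ and log odds ratio $\tau$.

**Claim 2.** There is a constant $c_0\in(0,\kappa/2]$ with the following property. Suppose $e,p\in[2\kappa,1-2\kappa]$, $|\tau'|\le|\tau|\le\bar\tau$, $a,A\in[0,c_0]$ and
$$|\tau-\tau'|\le c_0\,(aA+|\tau|A^2).\tag{3}$$
Then
$$P(e,p,\tau')=\tfrac12P(e_+,p_+,\tau)+\tfrac12P(e_-,p_-,\tau)$$
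for some $e_\pm,p_\pm$ with $|e_\pm-e|\le a$ and $|p_\pm-p|\le2A$. These can be chosen as measurable functions of the inputs.

In (3), $aA$ is the change produced by confounding and $|\tau|A^2$ is the change produced by non-collapsibility.

## 4. Treatment boundary with black-box nuisance estimates

Suppose an independent sample has produced functions $\hat e\in[\kappa,1-\kappa]$ and $\hat p_0,\hat p_1\in[0,1]$, which we treat as fixed. Let $q\in[2,\infty]$, $\varepsilon_e\in[0,1]$ and $\varepsilon\in[n^{-1/2},1]$. The class $\mathcal P_{\rm bb}$ contains the laws satisfying Assumptions 1 and 2 and
$$\|\hat e-e\|_q\le\varepsilon_e,\qquad\max_w\|\hat p_w-p_w\|_q\le\varepsilon.$$
The norms are taken under the law of $X$, which is unknown. A randomized trial has $\varepsilon_e=0$.

Put $m(h)=h^{1-2/q}$ if $q>2$, and $m(h)=1/\{1+\log(1/h)\}$ if $q=2$. Define
$$B(h)=\min\{h,\ \varepsilon^2m(h)\},\qquad N(h)=\frac1{\sqrt{nh}}+\frac{\varepsilon_e}{h^{1/q}}\min\Big\{1,\frac{\varepsilon}{h^{1/q}}\Big\},$$
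$$R=\min_{0<h\le1}\{B(h)+N(h)\}.\tag{4}$$

### 4.1. Interpretation

Consider shifting the boundary by $\delta$. At distance $t$ from the boundary, Claim 2 hides the shift behind an unmodelled baseline variance of order $\delta/t$. The largest shift that can be hidden in this way outside a slab of width $h$ is of order $B(h)$. Inside the slab, the shift must be hidden by sampling noise or by confounding, which allows $N(h)$. The logarithm for $q=2$ comes from integrating $1/t$.

### 4.2. Algorithm

For a reference measure $\mu$, write
$$\mathcal G[\varphi]=\int\varphi\,\Gamma\,d\mu,\qquad\mathcal D[\varphi]=\int\varphi\,D\,d\mu.$$
In this section $\mu$ is the law of $X$. Let $U_w=\hat p_w+\mathbf 1\{W=w\}(Y-\hat p_w)/\hat e_w$, with all functions evaluated at $X$. With $\mathbb P_n$ denoting the average over one fold, set
$$\hat{\mathcal G}[\varphi]=\mathbb P_n[\varphi\,(U_1-U_0)],$$
$$\hat{\mathcal D}[\varphi]=\mathbb P_n\big[\varphi\,\{U_0+U_1-2(\hat p_0U_1+\hat p_1U_0-\hat p_0\hat p_1)\}\big].$$

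Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals one on $\{\|x\|\le7/8\}$ and is supported in $\{\|x\|<0.9\}$. Let $h$ minimize (4), and define the weight profile
$$k_h(t)=h^{-1}\mathbf 1\{|t|\le h\}\quad(q>2),\qquad k_h(t)=\frac{m(h)}{|t|+h}\quad(q=2).$$
In this section the number of updates is $I=1$.

**Algorithm 1 (Boundary estimator).** Divide the sample into folds $0,\dots,I$ of nearly equal size.

1. On fold $0$, compute two pilot estimators.
   - (a) *Coefficient.* Let $\tilde\beta$ minimize $\|\hat{\mathcal G}[\chi\bar x]-\hat{\mathcal D}[\chi\bar x\tanh(\bar x^\top\beta'/2)]\|$ over $\beta'\in\mathcal B$. Put $\tilde g=g(\bar x^\top\tilde\beta)$.
   - (b) *Direction.* Let $\theta^{(0)}$ maximize $\hat{\mathcal G}[\mathbf 1\{\bar x^\top\theta'>0\}]$ over $\theta'\in\Theta$.

2. On fold $j=1,\dots,I$, put $\vartheta=\theta^{(j-1)}$ and let the columns of $Q$ be an orthonormal basis of $\vartheta^\perp$. Set $t=\bar x^\top\vartheta$, $z=Q^\top\bar x$ and $\omega=\chi\,k_h(t)$. Solve for $u\in\mathbb R^d$ the linear system
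$$\hat{\mathcal G}[\omega z]=\hat{\mathcal D}\big[\omega z\,\tilde g\,\{(\vartheta^\top\tilde\beta)t+z^\top u\}\big].\tag{5}$$
Normalize $(\vartheta^\top\tilde\beta)\vartheta+Qu$ and let $\theta^{(j)}$ be a nearest point of $\Theta$. Keep $\vartheta$ if these operations are undefined.

### 4.3. Theoretical properties

Call the nuisance estimates *interior* if $\hat e,\hat p_0\in[2\kappa,1-2\kappa]$ and $\operatorname{logit}\hat p_1-\operatorname{logit}\hat p_0=\bar x^\top\beta^\circ$ for some $\beta^\circ$ in the interior of $\mathcal B$. A lower bound needs a condition of this kind, since $\mathcal P_{\rm bb}$ could otherwise be empty.

**Proposition 1.** For all interior nuisance estimates, over $\mathcal P_{\rm bb}$,
$$\mathsf{Risk}_\theta\asymp R,\qquad\mathsf{Risk}_{\rm reg}\asymp R^2,\qquad\mathsf{Risk}_\beta\asymp n^{-1/2}+\varepsilon\varepsilon_e+\varepsilon^2.$$
The upper bounds do not require the estimates to be interior. The rate $R$ is attained by one of $\tilde\beta/\|\tilde\beta\|$, $\theta^{(0)}$ and $\theta^{(1)}$, chosen without reference to the data.

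Table 1 evaluates $R$ in four cases.

**Table 1.** Minimax rates for the direction.

| Setting | Order of $R$ |
|---|---|
| $\varepsilon_e\ge\varepsilon$, any $q$ | $n^{-1/2}+\varepsilon\varepsilon_e$ |
| $q=\infty$ | $n^{-1/2}+\varepsilon\varepsilon_e+(\varepsilon^2/n)^{1/3}$ |
| $q=2$, $\varepsilon_e=0$ | $\min\{n^{-1/3},\ n^{-1/2}+\varepsilon^2/\log(2+n\varepsilon^4)\}$ |
| $q=2$, $\varepsilon=1$ | $(n^{-1/2}+\varepsilon_e)^{2/3}$ |

The nuisance functions of Gao and Hastie are smooth functions of $(e,p_0,p_1)$, so their $c_n$ corresponds to $\varepsilon+\varepsilon_e$. The first row shows that their bound is optimal as a function of $c_n$ alone. The other rows give the gain from a more accurate propensity score.

For example, in a trial with sup-norm error $\varepsilon=n^{-1/10}$, the rate is $n^{-1/5}$ for $\beta$ and $n^{-2/5}$ for $\theta$.

The condition for a root-$n$ rate cannot be weakened. If $R=O(n^{-1/2})$, the minimizer in (4) is bounded away from zero, and so $\varepsilon^2+\varepsilon\varepsilon_e=O(n^{-1/2})$.

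## 5. Treatment boundary with a smooth baseline

For $s>0$, let $C^s$ be the space of functions with bounded derivatives up to order $\lceil s\rceil-1$, those of the highest order being Hölder with exponent $s-\lceil s\rceil+1$. Fix $L\ge1$ and known functions $f$ and $e$ satisfying Assumption 1. The class $\mathcal P_{\rm sm}$ contains the laws with this $f$ and $e$ that satisfy Assumptions 1 and 2 and $\|p_0\|_{C^s}\le L$.

### 5.1. Algorithm

Pairs of nearby observations now carry information about $p_0p_1$. We extract it with a second-order U-statistic, as in Robins et al. (2008).

Let $\mu$ be Lebesgue measure on $\mathcal X$, and let $V_w=\mathbf 1\{W=w\}Y/\{e_w(X)f(X)\}$. Let $K$ be a bounded symmetric kernel supported in $\{\|x\|\le0.05\}$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Put $K_b(x)=b^{-d}K(x/b)$ for $b\le1$. On a fold of size $n'$, define
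$$\hat{\mathcal G}[\varphi]=\mathbb P_n[\varphi(V_1-V_0)],$$
$$\hat{\mathcal D}[\varphi]=\mathbb P_n[\varphi(V_0+V_1)]-\frac2{n'(n'-1)}\sum_{i\ne j}V_{0i}V_{1j}\,\mathcal K_\varphi(X_i,X_j),$$
where
$$\mathcal K_\varphi(x,x')=\{\varphi(x)+\varphi(x')\}K_b(x-x')-\int\varphi(y)K_b(x-y)K_b(x'-y)\,dy.$$

Run Algorithm 1 with these functionals, using the bandwidth $b_0=n^{-2/(4s+d)}$ in step 1. If $d\le4s$, output $\tilde\beta/\|\tilde\beta\|$.

If $d>4s$, output $\theta^{(I)}$ with $I=\lceil d/(4s)\rceil$. In step 2 use
$$h=n^{2\gamma-1},\qquad b=(h^2/n)^{1/d},\qquad k_h(t)=h^{-1}k(t/h).$$
Here $k$ is bounded and supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Substituting (1) shows that $h\to0$, that $b\le h$ exactly when $d\le4s+5$, and that
$$nb^d=h^2,\qquad n^{-\gamma}=(nh)^{-1/2}=h\,b^s(b\wedge h)^s.\tag{6}$$

### 5.2. Theoretical properties

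**Proposition 2.** For every $s>0$ and $d\ge1$, over $\mathcal P_{\rm sm}$,
$$\mathsf{Risk}_\theta\asymp n^{-\gamma},\qquad\mathsf{Risk}_{\rm reg}\asymp n^{-2\gamma},\qquad\mathsf{Risk}_\beta\asymp n^{-1/2}+n^{-4s/(4s+d)},$$
with $\gamma$ given by (1).

The second elbow occurs when the slab of width $h$ becomes thinner than the distance $b$ at which observations are paired.

For $d>4s$, the exponent $\gamma$ exceeds the exponent $4s/(4s+d)$ for $\beta$. It also exceeds $(s+1)/(2s+3)$, the smoothed maximum score exponent of order $s+1$. For example, with seven covariates and a Lipschitz baseline, $\gamma=13/29$, while these two exponents are $4/11$ and $2/5$. The DINA guarantee with $c_n=n^{-s/(2s+d)}$ has exponent $2/9$.

## 6. Discussion

Non-collapsibility costs less for the treatment boundary than for the size of the effect, and Propositions 1 and 2 give the exact orders. The results have three main limitations.

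1. **Tuning.** The estimators use the error levels or the smoothness. We do not study adaptation or confidence sets.
2. **Design.** Proposition 2 assumes a known propensity score and covariate density. Its lower bound remains valid without this knowledge, but its upper bound may not.
3. **Dimension and computation.** The dimension is fixed, and the maximum score pilot is expensive when $d$ is large. We have not assessed finite-sample performance.

## Appendix A. Proofs

We use two standard results.

- **(F1)** For a measurable VC-subgraph class with envelope $F$, $\mathbb E\sup_\phi|(\mathbb P_n-P)\phi|\le Cn^{-1/2}\|F\|_2$, where $C$ depends only on the VC index (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).
- **(F2)** On a compact convex set with non-empty interior, $\|F_1F_2\|_{C^s}\lesssim\|F_1\|_\infty\|F_2\|_{C^s}+\|F_1\|_{C^s}\|F_2\|_\infty$. Composition with a fixed smooth function maps bounded subsets of $C^s$ to bounded subsets (Hörmander, 1976, Appendix A).

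### A.1. Two-by-two tables

**Proof of Claim 1.** The numbers $p_1(1-p_0)$ and $p_0(1-p_1)$ have difference $\Gamma$, sum $D$ and ratio $\exp(\tau)$. This gives (2). Also, $D$ is a convex combination of $p_0$ and $1-p_0$. ∎

**Proof of Claim 2.** The treated risk is
$$T_\tau(p)=\frac{p\exp(\tau)}{1+\{\exp(\tau)-1\}p}.$$
The case $\tau=0$ is trivial, so first let $\tau>0$. On $[0,1]$ we have $T_\tau'\ge c$ and $T_\tau''\le-c\tau$. For $r\in[0,1]$, set
$$e_\pm=e\mp ra,\qquad p_\pm=p-\frac{r^2aA}{1-e}\pm rA.$$
These satisfy the required bounds. The average of $e_\pm$ is $e$, and the average of $(1-e_\pm)p_\pm$ is $(1-e)p$.

It remains to match $\mathbb P(W=1,Y=1)$, which under the mixture equals
$$G(r)=e\,\frac{T_\tau(p_+)+T_\tau(p_-)}2-ra\,\frac{T_\tau(p_+)-T_\tau(p_-)}2.$$
We have $G(0)=eT_\tau(p)$, and the derivative bounds give $G(1)\le G(0)-c'(\tau A^2+aA)$. The target $eT_{\tau'}(p)$ lies in $[G(0)-|\tau-\tau'|,\,G(0)]$. If $c_0\le c'$, some $r$ attains it, and the smallest such $r$ is measurable.

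For $\tau<0$, replace $a$ by $-a$. Then $T_\tau$ is convex, and the inequalities for $G(1)$ and the target are reversed. ∎

### A.2. Upper bounds

Let $\Delta$ be the claimed rate for $\beta$ in the model under consideration. In the smooth model, put $N(h)=(nh)^{-1/2}$. Define $q^*$ by $1/q^*=1-2/q$. All $O_P$ bounds are uniform over the model.

The proofs use Lemmas 1–3 at the end of this subsection. Lemma 3 gives the upper bounds for $\beta$. By (2) and Lemma 1(c), the rule $\{\bar x^\top\hat\theta>0\}$ has regret $\asymp\|\hat\theta-\theta\|^2$ for $\hat\theta\in\Theta$. It therefore suffices to bound the error in $\theta$.

**Error of one update.** Condition on the earlier folds, and suppose that for a constant $M$,
$$\varrho:=\|\vartheta-\theta\|\le Mh\le\tfrac12,\qquad\|\tilde\beta-\beta\|\le M\Delta\le\tfrac18.\tag{7}$$
Then $\vartheta^\top\beta\ge7/16$. Hence $\varsigma=\vartheta^\top\tilde\beta/\vartheta^\top\beta$ lies in $[1/2,3/2]$ and satisfies $|\varsigma-1|\lesssim\Delta$. Moreover,
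$$\tau=(\vartheta^\top\beta)t+z^\top Q^\top\beta,\qquad\|Q^\top\beta\|\le2\varrho,\qquad|\tau|\lesssim|t|+h.\tag{8}$$

Put $J=\mathcal D[\omega\tilde gzz^\top]$ and $\hat J=\hat{\mathcal D}[\omega\tilde gzz^\top]$. By (5), (8) and (2),
$$\hat J(u-\varsigma Q^\top\beta)=\Xi_1-\Xi_2+\Xi_3,$$
where
$$\Xi_1=(\hat{\mathcal G}-\mathcal G)[\omega z],\qquad\Xi_2=(\hat{\mathcal D}-\mathcal D)[\omega\tau z\varsigma\tilde g],\qquad\Xi_3=\mathcal D[\omega\tau z\{g(\tau)-\varsigma\tilde g\}].$$
The updated vector differs from $\varsigma\beta$ by $Q(u-\varsigma Q^\top\beta)$, and $\varsigma\beta$ has direction $\theta$. Normalization and projection cost only a constant factor. Thus, when $\hat J$ is invertible,
$$\|\theta^{(j)}-\theta\|\lesssim\|\hat J^{-1}\|\,(\|\Xi_1\|+\|\Xi_2\|+\|\Xi_3\|).\tag{9}$$

**Proof of Proposition 1, upper bound.** Let $c_*$ be a small constant. Note that $h\le m(h)\le1$ and that $N$ is decreasing.

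If $h\ge c_*$, then $R\ge c_*\Delta$, and we use $\tilde\beta/\|\tilde\beta\|$. If $R\ge c_*h$, we use $\theta^{(0)}$. Lemma 3 gives the result in both cases.

Now suppose $h<c_*$ and $R<c_*h$. Then $B(h)=\varepsilon^2m(h)$, $N(h)\le h$ and $\Delta\le R/h<c_*$. By Lemma 3, choosing first $M$ and then $c_*$, we can make (7) hold with probability at least $1-\alpha/2$. For either weight profile, Lemma 1(a) and (8) give
$$\|\omega\|_1\lesssim1,\qquad\|\omega\|_\infty\le1/h,\qquad\|\omega\|_{q^*}\lesssim m(h)/h,\qquad\|\omega\tau\|_{q^*}\lesssim m(h).$$
Lemma 2(a) now yields
$$\mathbb E\|\Xi_1\|+\mathbb E\|\Xi_2\|\lesssim N(h)+\varepsilon^2m(h)=R,\qquad\mathbb E\|\hat J-J\|\lesssim R/h<c_*.$$
Also, $\|\Xi_3\|\lesssim\Delta\,m(h)\le R$.

The least eigenvalue of $J$ is bounded away from zero. For $q>2$, this is Lemma 1(b). For $q=2$, it follows from that lemma together with
$$\frac1{|t|+h}\ge\frac12\int_h^\infty\frac{\mathbf 1\{|t|\le r\}}{r^2}\,dr,\qquad\int_h^\infty\frac{r\wedge1}{r^2}\,dr=\frac1{m(h)}.$$
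For $c_*$ small enough, Markov's inequality and (9) finish the proof. ∎

**Verification of Table 1.** The first row follows from $N(1)\le R\le N(1)+\varepsilon^2$. In the second row, $B(h)=\varepsilon^2h$, and the optimal $h$ has order $1\wedge(n\varepsilon^4)^{-1/3}$. In the fourth row, $B(h)=h$ and $N(h)=(n^{-1/2}+\varepsilon_e)h^{-1/2}$.

For the third row, minimize separately over the two branches of $B$. The first gives $n^{-1/3}$. For the second, put $y=n\varepsilon^4$, and take $h=1$ if $y\le2$. If $y>2$, the choice $h=y^{-1/2}$ gives order $\varepsilon^2/\log y$. No choice has smaller order, because $\varepsilon^2m(h)\gtrsim\varepsilon^2/\log y$ for $h\ge1/y$, while $N(h)>\varepsilon^2$ for $h<1/y$. ∎

**Proof of Proposition 2, upper bound.** Lemma 3 covers $d\le4s$, so let $d>4s$. By (6),
$$b^{4s+d}\ge\frac1{n^2h}\ge n^{-2}.$$
Hence $b\ge b_0$ and $\Delta\lesssim b^{2s}$. Also $N(h)=n^{-\gamma}\le h$. Thus, for a suitable $M$ and large $n$, (7) holds at the first update with any prescribed probability below one.

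Let $F$ belong to $C^s$ on the ball $\{\|x\|\le0.9\}$. Let $\bar F$ be the density of the image of the signed measure $\chi F\,dx$ under $x\mapsto t$. Then $\|\bar F\|_{C^s(\mathbb R)}\lesssim\|F\|_{C^s}$. Taylor expansion of $\bar F$ at zero and the moment conditions on $k$ give
$$\Big|\int k_h(t)\,t\,\bar F(t)\,dt\Big|\lesssim h^{1+s}\|F\|_{C^s}.$$
The same integral is also $\lesssim h\|F\|_\infty$. Together with (8), this gives
$$\Big|\int\omega\tau F\,dx\Big|\lesssim\min\{h\|F\|_\infty,\ h^{1+s}\|F\|_{C^s}\}+\varrho\|F\|_\infty.\tag{10}$$

Apply (10) to $F=z\varsigma\tilde g\,\Upsilon_b$, with $\Upsilon_b$ as in Lemma 2(b), and to $F=z\{g(\tau)-\varsigma\tilde g\}D$. Both functions have sup norm $\lesssim b^{2s}$ and $C^s$ norm $\lesssim b^s$. By (6),
$$\|\mathbb E\,\Xi_2\|+\|\Xi_3\|\lesssim n^{-\gamma}+\varrho\,b^{2s}.$$

Next, $\|\omega\|_2\lesssim h^{-1/2}$, $\|\omega\tau\|_2\lesssim h^{1/2}$ and $n^{-1}b^{-d/2}=n^{-1/2}/h$. Lemma 2(b) therefore gives
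$$\mathbb E\|\Xi_1\|+\mathbb E\|\Xi_2-\mathbb E\,\Xi_2\|\lesssim n^{-\gamma},\qquad\mathbb E\|\hat J-J\|\lesssim b^{2s}+n^{-\gamma}/h\lesssim b^{2s}.$$

Finally, take $F=\tilde gDzz^\top$. Then $J=\bar F(0)+O(h^{s\wedge1})$. Letting $r\to0$ in Lemma 1(b) bounds the least eigenvalue of $\bar F(0)$ away from zero. So (9) gives
$$\|\theta^{(j)}-\theta\|=O_P\big(n^{-\gamma}+b^{2s}\|\theta^{(j-1)}-\theta\|\big).$$
In particular, (7) persists through the $I$ updates, with a larger $M$. Since $b\le n^{-1/d}$, we have $b^{2sI}\le n^{-1/2}$, and the result follows. ∎

**Lemma 1.** Let $\theta,\theta'\in\Theta$ and $r>0$.

(a) The set $\{x\in\mathcal X:|\bar x^\top\theta|\le r\}$ has volume $\lesssim r$.

(b) For every unit vector $u\perp\theta$,
$$\int_{\|x\|\le7/8}\mathbf 1\{|\bar x^\top\theta|\le r\}(\bar x^\top u)^2\,dx\gtrsim r\wedge1.$$

(c) Let $\mathcal E\subset\mathcal X$ be the set where $\mathbf 1\{\bar x^\top\theta>0\}\ne\mathbf 1\{\bar x^\top\theta'>0\}$. Then $|\bar x^\top\theta|\lesssim\|\theta-\theta'\|$ on $\mathcal E$, and $\int_{\mathcal E}|\bar x^\top\theta|\,dx\asymp\|\theta-\theta'\|^2$.

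*Proof.* Part (a) holds because $\|\theta_{1:d}\|\ge2/\sqrt5$.

For (b), let $x_*$ be the point of the hyperplane nearest the origin. Write $u=a\bar x_*/\|\bar x_*\|+(0,v)$, where $v$ is parallel to the hyperplane and $a^2+\|v\|^2=1$. One of the points $x_0=x_*\pm v/4$ satisfies
$$|\bar x_0^\top u|\ge|a|+\|v\|^2/4\ge1/4.$$
On the ball of radius $1/8$ around $x_0$, the function $\bar x^\top u$ has constant sign and modulus at least $1/8$. This ball is centred on the hyperplane and lies in $\{\|x\|\le7/8\}$, which proves (b).

On $\mathcal E$ we have $|\bar x^\top\theta|\le|\bar x^\top(\theta-\theta')|$. With (a), this gives the upper bounds in (c).

For the lower bound, write $\theta'=\theta\cos\phi+u\sin\phi$ with $\phi\in[0,\pi]$. Suppose that $\bar x^\top u>0$ on the ball above; the other sign is symmetric. If $\phi\le\pi/2$, then $\mathcal E$ contains the part of the ball where $-\sin\phi/8<\bar x^\top\theta<0$. If $\phi>\pi/2$, it contains the whole part where $\bar x^\top\theta<0$. Integrating over these sets proves the bound. ∎

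**Lemma 2.** Let $\varphi$ be a fixed bounded function.

(a) In the black-box model, suppose $\|\varphi\|_1\lesssim1$ and $\|\varphi\|_\infty\lesssim1/h$ for some $h>0$. Both $\hat{\mathcal G}[\varphi]$ and $\hat{\mathcal D}[\varphi]$ have standard deviation $\lesssim(nh)^{-1/2}$. Their biases are $\lesssim N(h)$ and $\lesssim N(h)+\varepsilon^2\|\varphi\|_{q^*}$, respectively.

(b) In the smooth model, $\hat{\mathcal G}[\varphi]$ is unbiased, with standard deviation $\lesssim n^{-1/2}\|\varphi\|_2$. If $\varphi$ is supported in $\{\|x\|\le0.9\}$, then $\hat{\mathcal D}[\varphi]$ has standard deviation $\lesssim(n^{-1/2}+n^{-1}b^{-d/2})\|\varphi\|_2$. Its bias is $\int\varphi\Upsilon_b\,dx$, where $\|\Upsilon_b\|_\infty\lesssim b^{2s}$ and $\|\Upsilon_b\|_{C^s}\lesssim b^s$ on that ball.

*Proof.* (a) The variables $U_w$ are bounded, and
$$\mathbb E[U_w\mid X]-p_w=(\hat e_w-e_w)(\hat p_w-p_w)/\hat e_w.$$
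Interpolation gives $\|\varphi\|_r\lesssim h^{1/r-1}$. Apply Hölder's inequality in two ways, using either $|\hat p_w-p_w|\le1$ or $\|\hat p_w-p_w\|_q\le\varepsilon$. This bounds the resulting bias by the second term of $N(h)$. For $\hat{\mathcal D}$ there is the additional conditional bias $2(\hat p_0-p_0)(\hat p_1-p_1)$, whose $L_{q/2}$ norm is at most $2\varepsilon^2$.

(b) The variables $V_w$ are bounded, and $\mathbb E[V_w\varphi(X)]=\int p_w\varphi\,dx$. Put $r_w=p_w-K_b*p_w$. Expanding gives
$$\iint p_0(x)p_1(x')\mathcal K_\varphi(x,x')\,dx\,dx'=\int\varphi\,(p_0p_1-r_0r_1)\,dx,$$
so $\Upsilon_b=2r_0r_1$. By (F2), $p_1=T_\tau(p_0)$ is bounded in $C^s$. Hence $\|r_w\|_\infty\lesssim b^s$ and $\|r_w\|_{C^s}\lesssim1$, and (F2) gives the bounds on $\Upsilon_b$.

For the variance, note that
$$|\mathcal K_\varphi(x,x')|\lesssim b^{-d}\,\mathbf 1\{\|x-x'\|\le b\}\,\big\{|\varphi(x)|+|\varphi(x')|+(|\varphi|*|K_b|)(x)\big\}.$$
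Young's inequality gives $\|\int|\mathcal K_\varphi(\cdot,x')|\,dx'\|_2\lesssim\|\varphi\|_2$ and $\|\mathcal K_\varphi\|_2\lesssim b^{-d/2}\|\varphi\|_2$. The kernel is symmetric, so Hoeffding's variance formula completes the proof. ∎

**Lemma 3.** In both models, $\|\tilde\beta-\beta\|=O_P(\Delta)$. Also, $\|\theta^{(0)}-\theta\|=O_P(h+N(h))$ for every $h\in(0,1]$.

*Proof.* Let $\hat\Psi(\beta')$ be the vector whose norm is minimized in step 1(a), and let $\Psi$ be its population version. By (2), $\Psi(\beta)=0$ and
$$(\beta-\beta')^\top\Psi(\beta')\gtrsim\|\beta-\beta'\|^2.$$
Hence $\|\tilde\beta-\beta\|\lesssim\sup_{\beta'}\|\hat\Psi-\Psi\|$.

On the cube $[-2,2]^{d+1}$, a smooth function satisfies $\sup|F|\lesssim\sum_{a\in\{0,1\}^{d+1}}\int|\partial^aF|$. Differentiation in $\beta'$ passes through the linear functionals. Apply Lemma 2 to each derivative, with $h=1$ or $b=b_0$. This gives $\mathbb E\sup\|\hat\Psi-\Psi\|\lesssim\Delta$.

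For the direction, put $h'=h+N(h)$ and $\varphi_{\theta'}=\mathbf 1\{\bar x^\top\theta'>0\}-\mathbf 1\{\bar x^\top\theta>0\}$. Define
$$Z(r)=\sup_{\theta'\in\Theta,\ \|\theta'-\theta\|\le r}|(\hat{\mathcal G}-\mathcal G)[\varphi_{\theta'}]|.$$
The corresponding summands form a VC-subgraph class. By Lemma 1, it has a bounded envelope supported on a set of probability $\lesssim r$. Then (F1), and Lemma 2 applied to $\varphi_{\theta'}/r$, give
$$\mathbb EZ(r)\lesssim rN(r)\le rh'\qquad(r\ge h').$$
By (2) and Lemma 1(c), $\mathcal G[\varphi_{\theta'}]\le-c\|\theta'-\theta\|^2$. So the event $r/2<\|\theta^{(0)}-\theta\|\le r$ forces $Z(r)\gtrsim r^2$, and has probability $\lesssim h'/r$. Summing over dyadic $r$ gives $\mathbb P(\|\theta^{(0)}-\theta\|>Mh')\lesssim1/M$. ∎

### A.3. Lower bounds

We construct two priors on the model, under which the coefficient equals $\beta^0$ and $\beta^1$, respectively. If the two mixture laws of the sample are within total variation $1/3$, every test errs with probability at least $1/3>\alpha$ under one of them. The risk is then at least half the distance between the targets. Total variation is at most the Hellinger distance $H$, where $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

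For the direction we take $\tau^1=\tau^0+\delta$. By the definition of $\mathcal B$, this separates the directions by order $\delta$.

The same pair bounds the regret. The strip $\{-2\delta/3<\tau^0<-\delta/3\}$ has probability $\gtrsim\delta$. On it, the optimal decisions differ, and $|\Gamma|\gtrsim\delta$ under both priors. Testing whether a rule treats more than half of this strip gives $\mathsf{Risk}_{\rm reg}\gtrsim\delta^2$.

**Proof of Proposition 1, lower bound.** Let $X$ be uniform, and put $\tau^0=\bar x^\top\beta^\circ$.

*Choice of scale.* If $N(1)\ge B(1)$, take $h=1$. Otherwise take $h$ with $B(h)=N(h)$. In both cases $R\le2N(h)$ and $N(h)\le2\varepsilon$.

Let $\delta=c_2N(h)$ and $S=\{|\tau^0|\le\bar\tau h\}$. Then $\mathbb P(S)\lesssim h$, and $S=\mathcal X$ if $h=1$. Below we choose $c_1$ small, and then $c_2$ small relative to $c_1$.

At each $x$, start from the two tables $P(\hat e,\hat p_0,\tau^j)$, $j=0,1$. Where (3) holds, Claim 2 replaces the table with the larger $|\tau^j|$ by a mixture equal to the other table. Both components keep the log odds ratio $\tau^j$. We now specify $a(x)$ and $A(x)$.

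*Outside $S$.* This region is non-empty only if $h<1$, in which case $\delta=c_2B(h)$. Take $a=0$ and $A^2=\delta/(c_0|\tau^0|)$, so that (3) holds. Since $B(h)\le h$, we have $A^2\lesssim c_2$. By Lemma 1(a),
$$\|A\mathbf 1_{S^c}\|_q^2\lesssim\delta\,\big\||\tau^0|^{-1}\mathbf 1_{S^c}\big\|_{q/2}\lesssim\frac{\delta}{m(h)}\le c_2\varepsilon^2.$$

*Inside $S$.* If $(nh)^{-1/2}\ge N(h)/2$, leave both tables unchanged. Otherwise take
$$A=c_1\min\{1,\varepsilon h^{-1/q}\},\qquad a=\delta/(c_0A).$$
Again (3) holds, and $\|A\mathbf 1_S\|_q\lesssim c_1\varepsilon$. Since $A\ge c_1\varepsilon$ and $\delta\le2c_2\varepsilon$, we have $a\lesssim c_2/c_1$. The second term of $N(h)$ is now the larger one, so
$$a\lesssim(c_2/c_1)\,\varepsilon_eh^{-1/q},\qquad\|a\mathbf 1_S\|_q\lesssim(c_2/c_1)\,\varepsilon_e.$$

*Membership.* In every component table, $|e-\hat e|\le a$, $|p_0-\hat p_0|\le2A$ and $|p_1-\hat p_1|\lesssim A+\delta$. For suitable $c_1$ and $c_2$, every measurable choice of one component at each $x$ therefore gives a law in $\mathcal P_{\rm bb}$.

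*Distance.* Let $\bar P_j$ be the law of one observation under the averaged tables. Either $\bar P_0=\bar P_1$, or the tables were left unchanged on $S$ and
$$nH^2(\bar P_0,\bar P_1)\lesssim n\delta^2h\lesssim c_2^2.$$

To define the priors, partition $\mathcal X$ into $\nu$ cells of equal volume, and choose the component by an independent fair coin in each cell. Given that all $X_i$ lie in different cells, the mixture law of the sample agrees with $\bar P_j^{\,n}$. The two are thus within total variation $n^2/\nu$. Taking $\nu$ large proves the bounds for $\theta$ and the regret.

*The whole vector.* The same pair gives $\mathsf{Risk}_\beta\gtrsim N(h)\ge n^{-1/2}+\varepsilon\varepsilon_e$. Next take $\tau^1=(1+c_2\varepsilon^2)\tau^0$, with $a=0$ and $A^2=c_2\varepsilon^2/c_0$ everywhere. Claim 2 gives $\bar P_0=\bar P_1$, so $\mathsf{Risk}_\beta\gtrsim\varepsilon^2$. ∎

**Proof of Proposition 2, lower bound.** Taking $p_0=1/2$, $\tau^1=x_1$ and $\tau^0=x_1-cn^{-1/2}$ gives the parametric bounds. So assume $d>4s$, and let $h$ and $b$ be as in (6).

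The use of random bumps follows Robins et al. (2009). The decomposition of the design into small clusters follows an idea of Shen et al. (2020).

*Step 1: a random baseline with explicit means.* Choose a smooth $\phi$, supported in $(-1,1)^d$, with $\sum_{j\in\mathbb Z^d}\phi(x-j)^2=1$. Let $\lambda_j$ be independent fair signs. For $\pi\in\{0,1\}^d$, put
$$\xi_\pi(x)=\sum_{j\equiv\pi\ (\mathrm{mod}\ 2)}\lambda_j\,\phi(x/b-j).$$
At each $x$, each sum has at most one non-zero term. Thus the $\xi_\pi(x)$ are independent and symmetric, have deterministic moduli, and satisfy $\sum_\pi\xi_\pi(x)^2=1$.

The function $\varpi(u)=\operatorname{sign}(u)\sqrt{1-\exp(-u^2)}$ is smooth and odd. For $y=(y_\pi)$, define
$$\Pi(\tau,y)=\prod_\pi\{1+\varpi(\tau y_\pi)\},$$
$$\Phi_0(\tau,y)=\frac12+\frac{\Pi-1}{2\tanh(\tau/2)},\qquad\Phi_1(\tau,y)=T_\tau(\tfrac12)-\frac{\Pi^{-1}-1}{\sinh\tau}.$$
Since $\Pi(0,y)=1$, both functions are smooth across $\tau=0$. They satisfy $\Phi_1=T_\tau(\Phi_0)$, because
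$$1+\{\exp(\tau)-1\}\Phi_0=\Pi\,\frac{1+\exp(\tau)}2,\qquad T_\tau(p)=\frac{1-[1+\{\exp(\tau)-1\}p]^{-1}}{1-\exp(-\tau)}.$$

For an amplitude function $A$, set $p_w(x)=\Phi_w(\tau(x),A(x)\xi(x))$. Averaging over the signs gives $\mathbb E\Pi=1$ and $\mathbb E\Pi^{-1}=\exp(\tau^2A^2)$. Hence
$$\mathbb Ep_0(x)=\tfrac12,\qquad\mathbb Ep_1(x)=F(\tau(x),A(x)^2),\tag{11}$$
where
$$F(\tau,v)=T_\tau(\tfrac12)-\frac{\exp(\tau^2v)-1}{\sinh\tau}$$
is smooth.

*Step 2: the two priors.* Write $t=x_1$. For a small constant $c_1$, put $v=c_1^2b^{2s}$ and $\delta=c_1^3n^{-\gamma}$. Let $\iota:\mathbb R\to[0,1]$ be smooth, equal to zero on $[-1,1]$ and to one outside $[-2,2]$. Define
$$\psi(t)=\frac{\iota(t/h)}t\cdot\frac{\sinh t}t\,\exp(-t^2v)\,\{F(t,v)-F(t-\delta,v)\},$$
$$\zeta(t)=t^{-2}\log\{1+t^2\psi(t)\}.$$
The priors use
$$(\tau^0,A^0)=(t-\delta,\ \sqrt v),\qquad(\tau^1,A^1)=\big(t,\ \sqrt{v+\zeta(t)}\big).$$
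Substitution gives
$$F(t,v+\zeta(t))=F(t,v)-\iota(t/h)\{F(t,v)-F(t-\delta,v)\}.\tag{12}$$
By (11) and (12), the averaged laws of a single response agree when $|t|\ge2h$, and differ by $O(\delta)$ elsewhere.

The function $\iota(u)/u$ has bounded derivatives of every order. The difference in braces is $O(\delta)$, as are its derivatives. Also $\delta/h\to0$, and $\log(1+u)/u$ is smooth near zero. Consequently,
$$|\zeta(t)|\lesssim\sigma(x):=\frac\delta{|t|+h},\qquad|\zeta^{(i)}(t)|\lesssim\delta h^{-1-i}\quad(i\le\lceil s\rceil).\tag{13}$$

*Step 3: membership in the model.* Put $b_*=b\wedge h$. By (6), $\delta/h=c_1^3b^sb_*^s$. So $|\zeta|/v\lesssim c_1$, and $A^1$ is well defined.

By (13), the derivatives of order $i$ of $A^1-A^0$ are $\lesssim c_1^2b_*^sh^{-i}$. Those of $\xi_\pi$ are $\lesssim b^{-i}$. Thus the derivatives of order $i$ of $A^0\xi_\pi$ are $\lesssim c_1b^{s-i}$, and those of $(A^1-A^0)\xi_\pi$ are $\lesssim c_1^2b_*^{s-i}$.

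If $r\le1$ and a function has derivatives of order $i$ bounded by $r^{s-i}$ for all $i\le\lceil s\rceil$, then its $C^s$ norm is bounded. Hence $\|A^j\xi_\pi\|_{C^s}\lesssim c_1$.

Since $\Phi_0(\tau,0)=1/2$, we can write $\Phi_0-1/2=\sum_\pi y_\pi\Phi_{0,\pi}(\tau,y)$ with each $\Phi_{0,\pi}$ smooth. Then (F2) gives $\|p_0-1/2\|_{C^s}\lesssim c_1$. For small $c_1$, both priors are supported on $\mathcal P_{\rm sm}$.

*Step 4: one cluster.* Condition on all $(X_i,W_i)$, whose law is the same under both priors. Join $i$ and $i'$ when $\|X_i-X_{i'}\|_\infty<2b$. Different connected components involve disjoint sets of signs, so their responses are independent under both mixtures. The conditional squared Hellinger distance is therefore at most the sum over components.

By (12), a singleton $\{i\}$ contributes $\lesssim\delta^2\mathbf 1\{|X_{i1}|\le2h\}$.

Consider a component of size $\ell\ge2$, and fix its response vector. Let $\Lambda(\boldsymbol\tau,\mathbf A)$ be the probability of that vector, averaged over the signs, as a function of the $\ell$ log odds ratios and the $\ell$ amplitudes. On the region $|\tau_i|\le2$, $|A_i|\le2\sqrt v$, each likelihood factor lies in $[c,1]$ and has bounded first and second derivatives. So $\Lambda\ge c^\ell$, and its first and second partial derivatives are bounded uniformly in $\ell$.

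Reversing all the signs shows that $\Lambda(\boldsymbol\tau,-\mathbf A)=\Lambda(\boldsymbol\tau,\mathbf A)$. The gradient in $\mathbf A$ therefore vanishes at $\mathbf A=0$, and
$$|\partial\Lambda/\partial A_i|\lesssim\ell\sqrt v.$$
We also have $|A^1-A^0|\le|\zeta|/\sqrt v$ and $\delta\le2\sigma(x)$. By (13), the two probabilities differ by at most $C\ell\sum_i\sigma(X_i)$. Summing over the $2^\ell$ response vectors, the component contributes at most $C^\ell\sum_i\sigma(X_i)^2$.

*Step 5: summing over clusters.* Given $X_i$, a union bound over spanning trees shows that its component has size $\ell$ with probability at most
$$\binom{n-1}{\ell-1}\ell^{\ell-2}(Cb^d)^{\ell-1}\le(C'nb^d)^{\ell-1}.$$
Since $nb^d=h^2\to0$, the resulting series in $\ell$ is dominated by its first term. Also $\mathbb E\sigma(X)^2\lesssim\delta^2/h$. Therefore
$$H^2\lesssim n\delta^2h+n\,(nb^d)\,\frac{\delta^2}h=2n\delta^2h=2c_1^6.$$
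Choosing $c_1$ small proves the bounds for $\theta$ and the regret.

*The whole vector.* Repeat the construction with $b=b_0$, $\delta=c_1^3b_0^{2s}$, $\tau^0=(1-\delta)t$ and $\iota\equiv1$. In $\psi$, replace the difference in braces by $F(t,v)-F((1-\delta)t,v)$. This is $\delta t$ times a function with bounded derivatives, so $\zeta$ and its derivatives are $O(\delta)$.

Step 3 applies with $h=1$. Singletons now contribute nothing, and Step 4 holds with $\sigma=\delta$. Since $nb_0^d\to0$, Step 5 gives $H^2\lesssim n^2b_0^d\delta^2=c_1^6$. Hence $\mathsf{Risk}_\beta\gtrsim n^{-4s/(4s+d)}$. ∎
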